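# Identifying the Order of Regular Hidden Markov Models under Unrestricted Heterogeneity Takes Θ(K²) Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process data consist of many short event sequences, one for each examinee. We study populations in which every examinee follows a personal hidden Markov model, and the initial, transition and emission probabilities have an arbitrary joint distribution. Suppose that the individual models are regular (irreducible, with no linearly redundant state) and have at most $K\ge2$ states. We prove that the first $19K(K-1)$ events identify the largest number of states present. Fewer than $K(K-1)$ events can fail, even for stationary binary sequences with distinct emission laws. Heterogeneity therefore raises the worst-case length from linear to quadratic in $K$. When the event set is finite, the number of states is constant and the transition matrices are nonsingular, the same $19K(K-1)$ events identify the topics shared by all examinees. The topics need not be linearly independent. More generally, among regular $K$-state populations, an explicit finite number of events determines whether a given polynomial equation in the long-run event probabilities holds for every examinee. The proofs use statistics that make one dependent sequence act, in expectation and up to a nonnegative weight, as several independent stationary sequences.

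## 1. Introduction

Computer-based assessments record the actions that each examinee takes while solving a problem. Xu, Fang and Ying (2019) model these actions through latent topics, which evolve by a Markov chain with a person-specific transition matrix. They assume common topics and a Dirichlet population of transition matrices, and they choose the number of topics by inspecting several fits. Their theory assumes local identifiability. It establishes consistency only when every sequence becomes long, whereas an assessment can add examinees but cannot lengthen their sequences at will. This raises a basic question. Can sequences of bounded length reveal how many latent states people use, and which of them are shared, without a model for how people differ?

For a single hidden Markov model (HMM), identification is well understood. Gilbert (1959) related the number of states to the rank of a matrix of string probabilities. Allman, Matias and Rhodes (2009) proved generic identifiability from short blocks. Alexandrovich, Holzmann and Leister (2016) showed that $2K+1$ observations identify a stationary model with distinct emission laws and an ergodic, nonsingular transition matrix. Lehéricy (2019) estimated the order nonparametrically, and Pham, Le, Rinaldo and Ho (2026) obtained recovery bounds for Gaussian emissions.

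Work that allows differences between subjects usually restricts them. Altman (2007) used parametric random effects. Huang, Fu and Sidiropoulos (2018) allowed document-specific transitions, but required a common emission matrix satisfying a geometric scattering condition. Browning and Carro (2014) and Higgins and Jochmans (2023) studied mixtures of chains whose states are observed.

The rank arguments do not survive unrestricted heterogeneity. Even a population of one-state models can have a matrix of string probabilities of infinite rank. Each examinee supplies only one sequence, so products of that examinee's probabilities, and hence the relevant determinants, have no evident unbiased estimator.

In this paper, we show that a bounded length nevertheless suffices, and we determine its order. For regular models with at most $K$ states, the worst-case number of events needed to identify the largest number of states lies between $K(K-1)$ and $19K(K-1)$. The method applies to any rank condition on an examinee's matrices. For populations with a constant number of states, it therefore identifies polynomial hypotheses about the individuals. With finitely many event types and nonsingular transitions, it also identifies their shared topics. We know of no earlier theorem identifying the order at a fixed length when both transitions and emissions vary without restriction.

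The closest work in method is that of Navascués and Vértesi (2018). They used polynomial identities and central polynomials of matrices to build witnesses against mixtures of matrix product states of low dimension. We also use the identity of Amitsur and Levitzki (1950), and our Vandermonde weights adapt the construction of Formanek (1972). Moment conditions that hold for every value of an individual effect are in the spirit of Bonhomme (2012). The difficulty is that a witness can be nonzero for every examinee and still average to zero. We remove this cancellation at quadratic cost, for every population, and prove that a quadratic length is unavoidable.

Section 2 gives the notation and the model. Section 3 constructs the statistics. Section 4 states the identification theorems and the lower bounds. Section 5 applies them to the latent topic model and gives estimators. Section 6 concludes. All proofs are in the appendices.

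## 2. Hidden Markov Models with Unrestricted Heterogeneity

### 2.1 Notation and setting

An examinee produces observations $Y_1,Y_2,\ldots$ in a standard Borel space $\mathcal Y$. An observation may include an event type and a gap time. Except in Proposition 2, the first $n$ observations are recorded for every examinee. Throughout, $K\ge2$.

Let $\mathcal F$ be the tensor algebra of the bounded measurable real functions on $\mathcal Y$. Its elements are finite linear combinations of strings $f_1f_2\cdots f_j$, multiplied by concatenation. Such a string represents the statistic $f_1(Y_1)\cdots f_j(Y_j)$. The *length* $|a|$ of $a\in\mathcal F$ is the greatest length of a string in $a$, so the statistic $a$ uses only the first $|a|$ observations.

The empty string $\varnothing$ is the unit of $\mathcal F$. We write $T$ for the constant function $1$, regarded as a string of length one. Inserting $T^j$ into a string skips $j$ observations.

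Fix a countable algebra $\mathcal C$ generating the Borel sets of $\mathcal Y$. A *word* is a string, possibly empty, of indicators of sets in $\mathcal C$. There are countably many words, and $T$ is one of them.

### 2.2 Model specification

An HMM with $k$ states is a pair $\theta=(p,M)$. The row vector $p$ is the initial distribution. The entry $M_{jl}(dy)$ is the probability of emitting $dy$ and moving to state $l$, given the current state $j$. Thus $\Lambda=M(\mathcal Y)$ is the transition matrix.

Put $M(f)=\int f\,dM$ and extend $M$ to an algebra homomorphism from $\mathcal F$ to the real $k\times k$ matrices. Then $M(T)=\Lambda$ and
$$
\mathbb E_\theta[a]=p\,M(a)\,\mathbf 1 . \tag{1}
$$
If $\Lambda$ is irreducible with stationary distribution $\pi$, we write $\nu_\theta(a)=\pi M(a)\mathbf 1$ for the examinee's long-run expectation.

For a finite event set, the model has *topic form* if
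$$
M(f)=\operatorname{diag}(Bf)\,\Lambda . \tag{2}
$$
The rows $b_1,\ldots,b_k$ of $B$ are distributions over event types, called topics.

We call $\theta$ *regular* if $M(\mathcal F)$ contains every $k\times k$ matrix. The next lemma shows that this is the familiar minimality condition. Its content is essentially classical; compare Gilbert (1959) and Alexandrovich et al. (2016).

**Lemma 1.** *Let $\theta$ have $k$ states.*

*(a) It is regular if and only if $\Lambda$ is irreducible and the matrix $(\nu_\theta(xy))_{x,y}$, indexed by words, has rank $k$.*

*(b) If it is regular, there are words $x_i,y_i$ of length at most $i-1$, for $1\le i\le k$, such that the rows $\pi M(x_i)$ form a basis and so do the columns $M(y_i)\mathbf 1$. The images of the words of length at most $3(k-1)$ span all $k\times k$ matrices.*

*(c) A model of the form (2) is regular if its topics are pairwise distinct and $\Lambda$ is irreducible and nonsingular.*

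In particular, $2K-2$ observations determine the number of states of a single stationary regular model with at most $K$ states.

### 2.3 The population law

A *population* $\Pi$ is any probability distribution over HMMs under which $k$, $p$ and all the matrices $M(f)$ are measurable. Its *order* is the essential supremum of $k$. The data identify
$$
P_\Pi^{(n)}=\int P_\theta\big((Y_1,\ldots,Y_n)\in\cdot\,\big)\,\Pi(d\theta).
$$
We use the following assumptions where indicated. Each is understood to hold $\Pi$-almost surely.

- **A1** (Regularity). The model $\theta$ is regular.
- **A2** (Constant number of states). The number $k$ does not depend on the examinee.
- **A3** (Topic form). The set $\mathcal Y$ has $V$ elements, $2\le V<\infty$, the model has the form (2), and $\Lambda$ is nonsingular.

None of these requires $p$, $B$ or $\Lambda$ to be common to the examinees.

## 3. Gap-Differencing Statistics

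The statistics are signed sums over the numbers of observations skipped between blocks. Let $v_0,\ldots,v_r\in\mathcal F$, and let $G$ be a polynomial in commuting variables $t_1,\ldots,t_r$. The *template*
$$
v_0[t_1]v_1\cdots[t_r]v_r\quad\text{with weight }G
$$
is the element of $\mathcal F$ obtained by replacing each monomial $t_1^{e_1}\cdots t_r^{e_r}$ of $G$ by $v_0T^{e_1}v_1\cdots T^{e_r}v_r$. Its length is at most $\sum_i|v_i|+\deg G$.

Fix $0\le d\le K-1$. A tuple of words $u=(u_0,\ldots,u_d)$ is *admissible* if $u_0$ and $u_d$ have length at most $K-1$ and the others have length at most $3(K-1)$. The construction has two steps.

1. Put
$$
\Delta(t)=\prod_{1\le i<j\le d}(t_j-t_i),\qquad D(t)=\Delta(t)\prod_{i=1}^d(t_i-1).
$$
Let $\gamma_u$ be the template $u_0[t_1]u_1\cdots[t_d]u_d$ with weight $D$.

2. Given $a_1,\ldots,a_J\in\mathcal F$, let $\psi=\psi_{d,u}(a_1,\ldots,a_J)$ be the template
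$$
[s_0]\;u_0[t_1]u_1\cdots[t_d]u_d\;[s_1]\;\gamma_u\;[s_2]\;a_1\cdots[s_{J+1}]\;a_J
$$
with weight
$$
D(t)\prod_{j=0}^{J+1}\prod_{i=1}^d(s_j-t_i). \tag{3}
$$

Neither step involves an unknown parameter. To describe the mean of $\psi$, write the minimal polynomial of an irreducible $\Lambda$ as $(s-1)q_\theta(s)$, and let $d(\theta)=\deg q_\theta\le k-1$. The eigenvalue $1$ is simple, so $q_\theta(1)\ne0$.

**Lemma 2.** *For admissible $u$,*
$$
|\psi|\le\sum_{j=1}^J|a_j|+(K-1)(7K+J-6).
$$
*Let $\theta$ be regular with at most $K$ states and any initial distribution.*

*(a) If $d(\theta)<d$, then $\mathbb E_\theta[\psi]=0$.*

*(b) If $d(\theta)=d$, then*
$$
\mathbb E_\theta[\psi]=q_\theta(1)^{J+2}\,\nu_\theta(\gamma_u)^2\prod_{j=1}^J\nu_\theta(a_j). \tag{4}
$$

*(c) If $d(\theta)=d$, then $\nu_\theta(\gamma_u)\ne0$ for some admissible $u$.*

Equation (4) says that the blocks $a_j$ act as independent stationary replicates from the same examinee. The leading weight is nonnegative when $J$ is even.

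The case of two states shows the mechanism. Let $\lambda$ be the second eigenvalue of $\Lambda$. In a gap weighted by $t-1$, each further skipped observation multiplies the mean by $\lambda$. The factor $s_j-t$ therefore places $\Lambda-\lambda I=(1-\lambda)\mathbf 1\pi$ in the gap $s_j$. This restarts the chain exactly, although $\lambda$ is unknown.

We use the replicates to square a witness. For $w\in\mathcal F$, call $\theta$ *$w$-null* if $M(waw)=0$ for every $a\in\mathcal F$. This holds in particular when $M(w)=0$.

**Proposition 1.** *Let $\Pi$ have order at most $K$. Suppose that almost every nonregular model is $w$-null, and that with positive probability $\theta$ is regular and $M(w)\ne0$. Then some statistic of length at most $2|w|+7K(K-1)$ has mean zero under every $w$-null model and strictly positive mean under $\Pi$.*

## 4. Theoretical Properties

We first treat the number of states, in Theorems 1 and 2. Theorems 3–5 concern other features of the individual models.

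**Theorem 1.** *Let $\Pi$ and $\Pi'$ have order at most $K$, and suppose that $P_\Pi^{(n)}=P_{\Pi'}^{(n)}$ for some $n\ge19K(K-1)$.*

*(a) Regular $K$-state models have positive probability under $\Pi$ if and only if they have positive probability under $\Pi'$.*

*(b) If both populations satisfy A1, they have the same order.*

Part (a) needs no assumption beyond the bound on the order. An arbitrarily small group of regular $K$-state examinees cannot be concealed by the rest of the population. The length does not depend on mixing times, on the separation of the states, or on the size of $\mathcal Y$.

The next theorem shows that the quadratic order cannot be improved.

**Theorem 2.** *Let $\mathcal Y=\{0,1\}$. In each part below, the populations can be chosen to have finite support, to satisfy A1–A3, and to have strictly positive transition matrices.*

*(a) If $n<K(K-1)$, some $K$-state population and some $(K-1)$-state population have the same law of $n$ events. Every examinee in them is stationary and has pairwise distinct topics.*

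*(b) If $K\ge3$ and $n\le2(K-1)^2$, some $K$-state population and some $(K-1)$-state population have the same law of $n$ events, and within each of them only $\Lambda$ varies. Repeated topics are allowed here.*

*(c) If $n<K^2$, a continuum of $K$-state populations have the same law of $n$ events. Each has a common matrix $B$, and no two of these matrices agree up to a permutation of rows. Repeated topics are allowed here too.*

The upper bound extends to general rank conditions. For a rectangular matrix $A$ with entries in $\mathcal F$, let $M(A)$ be the block matrix obtained by applying $M$ to each entry.

**Theorem 3.** *Let the entries of $A$ have length at most $\ell$, and let $r\ge0$ be an integer. Let $\Pi,\Pi'$ satisfy A1 and have order at most $K$. Suppose that $P_\Pi^{(n)}=P_{\Pi'}^{(n)}$ with*
$$
n\ge4r(\ell+3K-3)+2\ell+7K(K-1).
$$
*Then $\operatorname{rank}M(A)\le r$ holds almost surely under $\Pi$ if and only if it holds almost surely under $\Pi'$.*

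One consequence concerns measurement invariance, that is, whether a topic means the same thing for every examinee. For a distribution $b$ on the event types, let $\kappa_\Pi(b)$ be the essential infimum of the number of rows of $B$ equal to $b$. The topic $b$ is shared by all examinees when $\kappa_\Pi(b)\ge1$.

**Theorem 4.** *Let $\Pi,\Pi'$ satisfy A1–A3 and have order at most $K$. If $P_\Pi^{(n)}=P_{\Pi'}^{(n)}$ with $n\ge19K(K-1)$, then $\kappa_\Pi=\kappa_{\Pi'}$. In particular, if $B$ is common under $\Pi$, almost every examinee under $\Pi'$ has that same matrix, up to a permutation of rows.*

Shared topics are thus identified even when the remaining topics are personal. The theorem covers binary events with any number of topics. By Theorem 2(c), its length has the correct order over the class A1–A3.

The same reasoning applies to any polynomial in an examinee's long-run probabilities.

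**Theorem 5.** *Let $\varphi(\theta)=\sum_i\prod_{j=1}^{J_i}\nu_\theta(a_{ij})$, where $J_i\ge1$, $\sum_iJ_i=J$, and $|a_{ij}|\le\ell$ for some $\ell\ge1$. Let $\Pi,\Pi'$ consist of regular models with exactly $K$ states. Suppose that $P_\Pi^{(n)}=P_{\Pi'}^{(n)}$ with*
$$
n\ge12JK(\ell+3K)+7K^2 .
$$
*Then $\varphi=0$ almost surely under $\Pi$ if and only if $\varphi=0$ almost surely under $\Pi'$.*

Suppose that a parameter $\beta$ can be recovered from one infinitely long sequence as a ratio $\varphi_1/\varphi_2$ of two such polynomials, with nonzero denominator. Apply Theorem 5 to $\varphi_1-\beta_0\varphi_2$ for each constant $\beta_0$. A fixed number of events then determines whether $\beta$ is common to all examinees and, if it is, its value. All other parameters may vary freely among regular $K$-state models.

Finally, examinees may stop at a time that depends on their latent state. This is modeled by a substochastic $\Lambda$, whose missing mass is the probability of stopping. We obtain a cubic bound in that case.

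**Proposition 2.** *Allow $\Lambda$ to be substochastic, keep the definition of regularity, and let $P_\Pi^{(n)}$ be the law of the sequence truncated after $n$ observations. Then Theorem 1 holds with $6K^2(K-1)$ in place of $19K(K-1)$.*

## 5. Application to the Latent Topic Model

In the model of Xu et al. (2019), the sequence of event types has the form (2), with a common $B$ and independent Dirichlet rows of $\Lambda$. Almost surely, $\Lambda$ is positive and nonsingular and has distinct eigenvalues. Indeed, the last two properties fail only on a proper algebraic subset of the stochastic matrices, since a cyclic permutation has both.

If the topics are distinct, Lemma 1(c) now gives A1–A3. Theorems 1 and 4 identify the number of topics and $B$ within that class, given a bound on the order. The conclusion remains true when the Dirichlet law is replaced by any law on irreducible nonsingular matrices, and it does not use the gap times.

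We now give estimators for a finite $\mathcal Y$, based on $m$ independent examinees with $n$ events each. Let $\hat P$ be the empirical law of the $n$ events. Let $L_k$ be the linear span of the $n$-event laws of all HMMs with at most $k$ states. Using Euclidean distance, define for $x>0$
$$
\hat K=\min\{k:\operatorname{dist}(\hat P,L_k)\le(1+x)/\sqrt m\}.
$$

**Theorem 6.** *Let $\mathcal Y$ be finite and $n\ge19K(K-1)$.*

*(a) Suppose that $\Pi$ has order $K$ and gives positive probability to regular $K$-state models. Then $\delta=\operatorname{dist}(P_\Pi^{(n)},L_{K-1})$ is positive. For every $m$ we have $\Pr(\hat K>K)\le e^{-x^2}$. For $m>4(1+x)^2/\delta^2$ we have $\Pr(\hat K\ne K)\le e^{-x^2}$.*

*(b) Suppose that A1–A3 hold with $K$ states and that $\Pi(d(\theta)=K-1)>0$. Suppose also that $B$ is common, with distinct rows and positive entries. Then the moment estimator $\hat B$ of Appendix E is consistent up to a permutation of rows. After relabeling, $\sqrt m(\hat B-B)$ has a centered normal limit whose covariance can be estimated consistently.*

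Taking $x=\sqrt{\log m}$ makes $\hat K$ consistent. Part (b) covers the Dirichlet model with distinct, strictly positive topics. Its limit is centered at the true $B$ for a fixed number of events. By comparison, Theorem 2 of Xu et al. (2019) centers the variational estimator at a pseudo-true value when the duration is bounded.

Their Climate Control analysis uses four topics, with about nine actions per examinee. For $K=4$, our sufficient length is 228. Theorem 2 shows that 11 events can fail to separate four distinct topics from three, and that 18 can fail when only the transitions vary and topics may repeat. A guarantee at nine actions must therefore use more structure than A1–A3.

## 6. Conclusion

For regular hidden Markov models, unrestricted differences between examinees do not prevent the order from being identified at a fixed sequence length. They change the worst-case length from order $K$ to order $K^2$. Under A1–A3 the same length identifies the shared topics. For regular models with a fixed number of states, every polynomial hypothesis about the individuals is decided at an explicit finite length.

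Several questions remain. The constants in Theorems 1 and 2 differ. The lower bound for common topics uses repeated topics when $K\ge3$, so distinct common topics may need fewer events. Under state-dependent stopping we have only a cubic upper bound. Finally, $\psi$ is a large alternating sum and may have a very large variance. We make no claim that the estimators are practical, and finding efficient versions is a natural next step.

## Appendix A. Algebraic Preliminaries

We use three classical theorems.

- **Amitsur–Levitzki.** For $r\ge1$, the polynomial
$$
\mathrm{St}_{2r}(X_1,\ldots,X_{2r})=\sum_\sigma\operatorname{sgn}(\sigma)X_{\sigma(1)}\cdots X_{\sigma(2r)}
$$
vanishes on complex square matrices of size at most $r$.
- **Burnside.** A proper unital subalgebra of the complex $k\times k$ matrices has an invariant subspace other than $0$ and $\mathbb C^k$.
- **Formanek** (in multilinear form). There is a multilinear noncommutative polynomial $\zeta_k$ in $k^2$ variables, with integer coefficients, whose values on complex $k\times k$ matrices are scalar matrices, not all zero. We need this only for Proposition 2.

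For an irreducible stochastic $\Lambda$, we also have
$$
q_\theta(\Lambda)=q_\theta(1)\,\mathbf 1\pi . \tag{5}
$$
Indeed, $(\Lambda-I)q_\theta(\Lambda)=0$ gives $q_\theta(\Lambda)=\mathbf 1v$ for some row $v$. Multiplying on the left by $\pi$ gives $v=q_\theta(1)\pi$.

**Proof of Lemma 1.** A linear functional that annihilates $M(C)$ for every $C\in\mathcal C$ annihilates every $M(f)$, by uniqueness of measures. Hence the images of words span $M(\mathcal F)$.

Suppose that $\theta$ is regular. A nonempty proper closed set of states would force a zero block in every $M(a)$, so $\Lambda$ is irreducible. The spaces $\pi M(\mathcal F)$ and $M(\mathcal F)\mathbf 1$ both have dimension $k$. Since $\nu_\theta(xy)=\pi M(x)\cdot M(y)\mathbf 1$, this last property is equivalent to the rank condition in (a).

Conversely, suppose that $\Lambda$ is irreducible and both spaces have dimension $k$. Consider the span of the rows $\pi M(x)$ with $|x|\le j$. If it does not grow from $j$ to $j+1$, it is invariant and never grows again. Its dimension is therefore at least $\min(j+1,k)$. This gives the words $x_i$, and the same argument gives the $y_i$.

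By (5), the $k^2$ matrices
$$
M(y_i)\,q_\theta(\Lambda)\,M(x_j)=q_\theta(1)\,\big(M(y_i)\mathbf 1\big)\big(\pi M(x_j)\big)
$$
form a basis. Each is a combination of images of words of length at most $3(k-1)$. This proves (a) and (b).

For (c), $\Lambda^{-1}$ is a polynomial in $\Lambda$, so $M(\mathcal F)$ contains every $\operatorname{diag}(Bf)$. For some $f$ the entries of $Bf$ are distinct. Polynomials in that matrix give all the diagonal matrix units $E_{jj}$. Then $E_{jj}\Lambda E_{ll}=\Lambda_{jl}E_{jl}$, and products along paths of the irreducible chain give every matrix unit. ∎

## Appendix B. Properties of the Statistics

**Proof of Lemma 2.** We have $\deg D\le K(K-1)/2$ and $\sum_i|u_i|\le(K-1)(3K-4)$. The two copies of the template of Step 1 therefore contribute at most $(K-1)(7K-8)$ to the length. The remaining factors of (3) contribute at most $(J+2)(K-1)$. Adding the lengths of the $a_j$ gives the bound.

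Put $N_i=(\Lambda-I)\Lambda^{i-1}$ and $U_j=M(u_j)$. Expanding the Vandermonde determinant gives
$$
M(\gamma_u)=\sum_\sigma\operatorname{sgn}(\sigma)\,U_0N_{\sigma(1)}U_1\cdots N_{\sigma(d)}U_d . \tag{6}
$$
By the definition of the minimal polynomial, $N_1,\ldots,N_d$ are linearly independent exactly when $d(\theta)\ge d$.

(a) Expression (6) is multilinear and alternating in the $N_i$, so it vanishes when they are dependent. Every term of $\psi$ contains the factor $\gamma_u$. Hence $M(\psi)=0$.

(b) Write $q=q_\theta$. The product $\Delta(t)\prod_i(s-t_i)$ is the Vandermonde determinant of $t_1,\ldots,t_d,s$. Because $q$ is monic of degree $d$, we may replace its column of $d$th powers by the values of $q$. Expansion along that column gives
$$
\Delta(t)\prod_{i=1}^d(s-t_i)\equiv\Delta(t)\,q(s)\pmod{q(t_1),\ldots,q(t_d)} .
$$
Apply this successively to $s_0,\ldots,s_{J+1}$, and multiply by $\prod_i(t_i-1)$. The weight (3) then differs from $D(t)\prod_jq(s_j)$ by a sum of multiples of the polynomials $(t_i-1)q(t_i)$.

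A template weighted by such a multiple has image zero, because each of its terms has the factor $(\Lambda-I)q(\Lambda)=0$ in the gap $t_i$. Therefore
$$
M(\psi)=q(\Lambda)M(\gamma_u)\,q(\Lambda)M(\gamma_u)\,q(\Lambda)M(a_1)\cdots q(\Lambda)M(a_J).
$$
Now (1), (5) and $p\mathbf 1=1$ give (4).

(c) For $d=0$, take $u_0=\varnothing$. Let $d\ge1$. Since the $N_i$ are independent, there are positions $(\alpha_j,\beta_j)$, $1\le j\le d$, for which the $d\times d$ matrix with entries $(N_i)_{\alpha_j\beta_j}$ is nonsingular.

Write $e_1,\ldots,e_k$ for the coordinate vectors. By Lemma 1(b), linear combinations of words of the admissible lengths achieve
$$
\pi U_0=e_{\alpha_1}^\top,\qquad U_j=e_{\beta_j}e_{\alpha_{j+1}}^\top\ \ (1\le j<d),\qquad U_d\mathbf 1=e_{\beta_d}.
$$
For this choice, (6) shows that $\pi M(\gamma_u)\mathbf 1$ is the determinant of that nonsingular matrix. The expression is multilinear in $u_0,\ldots,u_d$, so it is also nonzero for some admissible tuple of words. ∎

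**Proof of Proposition 1.** Let $S$ be the set of regular models with $M(w)\ne0$. Almost every model outside $S$ is $w$-null. Let $d$ be the largest integer for which $S_d=S\cap\{d(\theta)=d\}$ has positive probability.

For each $\theta\in S_d$, Lemma 1(b) gives words $x,y$ of length at most $K-1$ with $\nu_\theta(xwy)\ne0$. Lemma 2(c) gives an admissible $u$ with $\nu_\theta(\gamma_u)\ne0$. There are countably many triples $(x,y,u)$, so one triple works on a subset of $S_d$ of positive probability. Fix it and let
$$
\psi=\psi_{d,u}(xwy,\,xwy).
$$
By Lemma 2, its length is at most
$$
2|w|+4(K-1)+(K-1)(7K-4)=2|w|+7K(K-1).
$$

Every term of $\psi$ contains $w$ twice, so its mean is zero under every $w$-null model. By Lemma 2(a), its mean is also zero on the part of $S$ where $d(\theta)<d$. The part of $S$ where $d(\theta)>d$ has probability zero. On $S_d$, the mean is
$$
q_\theta(1)^4\,\nu_\theta(\gamma_u)^2\,\nu_\theta(xwy)^2 .
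$$
This is nonnegative, and it is positive with positive probability. The statistic is bounded, so integration over $\Pi$ completes the proof. ∎

## Appendix C. Proofs of the Identification Theorems

We start with a standard consequence of the Amitsur–Levitzki theorem, keeping track of lengths.

**Lemma 3.** *Let $A$, $\ell$ and $r$ be as in Theorem 3. There is a countable set $\mathcal W\subset\mathcal F$ of elements of length at most $2r(\ell+3K-3)+\ell$ with the following properties.*

*(i) If $\operatorname{rank}M(A)\le r$, then $M(w)=0$ for all $w\in\mathcal W$.*

*(ii) If $\theta$ is regular with at most $K$ states and $\operatorname{rank}M(A)>r$, then $M(w)\ne0$ for some $w\in\mathcal W$.*

**Proof.** For $r=0$, take the entries of $A$. For $r\ge1$, take all entries of all matrices
$$
W=\mathrm{St}_{2r}(AC_1,\ldots,AC_{2r})\,A .
$$
Here each $C_i$ has the shape of $A^\top$ and has one nonzero entry, which is a word of length at most $3(K-1)$. The length bound is immediate.

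Let $U$ be the column space of $M(A)$. Each $M(A)M(C_i)$ maps $U$ into itself. The matrix $M(W)$ is zero exactly when $\mathrm{St}_{2r}$ vanishes on the restrictions of these maps to $U$. This proves (i).

For (ii), every endomorphism of $U$ is the restriction of $M(A)X$ for some real matrix $X$. Since $\dim U\ge r+1$, we can realize in this way the $2r$ matrix units
$$
E_{11},\,E_{12},\,E_{22},\,E_{23},\,\ldots,\,E_{rr},\,E_{r,r+1}.
$$
Only the displayed order has a nonzero product, so $\mathrm{St}_{2r}$ does not vanish on them. By Lemma 1(b), the matrices $M(C_i)$ span all choices of $X$. Multilinearity gives a $W$ with $M(W)\ne0$. ∎

**Proof of Theorem 3.** Suppose that the rank bound holds almost surely under $\Pi'$ and fails with positive probability under $\Pi$. By Lemma 3 and countability, some $w\in\mathcal W$ satisfies $M(w)\ne0$ with positive $\Pi$-probability, while $M(w)=0$ almost surely under $\Pi'$.

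Proposition 1 gives a statistic of length at most $n$ with positive mean under $\Pi$ and mean zero under $\Pi'$. This contradicts equality of the laws. The converse follows by symmetry. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $A=\varnothing$, $\ell=0$ and $r=K-1$. Then $M(A)$ is the identity and has rank $k$. Each $w\in\mathcal W$ is a value of $\mathrm{St}_{2K-2}$ on words, and $|w|\le6(K-1)^2$.

We claim that every model with at most $K$ states, other than a regular $K$-state model, is $w$-null. If $k<K$, then $M(w)=0$. If $k=K$ and the model is not regular, the complex span of $M(\mathcal F)$ is a proper subalgebra. By Burnside's theorem it has a nontrivial invariant subspace $U$.

Both $U$ and $\mathbb C^K/U$ have dimension at most $K-1$, so $w$ acts as zero on each. Thus $M(w)$ maps $\mathbb C^K$ into $U$ and annihilates $U$. It follows that $M(w)M(a)M(w)=0$ for all $a$, which proves the claim.

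Suppose that regular $K$-state models have positive probability under $\Pi$. By Lemma 3(ii), Proposition 1 applies to some $w\in\mathcal W$. It gives a statistic of length at most
$$
12(K-1)^2+7K(K-1)\le19K(K-1).
$$
This statistic has positive mean under $\Pi$. It has mean zero under every model with at most $K$ states that is not a regular $K$-state model. Hence $\Pi'$ must also give positive probability to regular $K$-state models. By symmetry, (a) follows.

If two populations satisfying A1 had different orders, part (a) applied with the larger order in place of $K$ would give a contradiction. This proves (b). ∎

**Proof of Theorem 4.** By Theorem 1, both populations have the same number $k$ of states. Since $\Lambda$ is nonsingular, (2) gives
$$
\operatorname{rank}M(f)=k-\#\{l:b_lf=0\}.
$$
Suppose that $\kappa_{\Pi'}(b)\ge j\ge1$. Let $\mathcal D$ be a countable dense subset of the hyperplane $b^\perp=\{f:bf=0\}$. For each $f\in\mathcal D$, we have $\operatorname{rank}M(f)\le k-j$ almost surely under $\Pi'$.

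Theorem 3 applies with $\ell=1$ and $r=k-j$, because
$$
4(K-1)(3K-2)+2+7K(K-1)\le19K(K-1).
$$
So, for $\Pi$-almost every examinee, each $f\in\mathcal D$ is annihilated by at least $j$ topics.

Fix such an examinee. A topic $b_l\ne b$ is not proportional to $b$, so it vanishes only on a proper subspace of $b^\perp$. Some $f\in\mathcal D$ avoids these finitely many subspaces. For this $f$, only topics equal to $b$ vanish, so at least $j$ topics equal $b$. Hence $\kappa_\Pi(b)\ge j$, and symmetry gives $\kappa_\Pi=\kappa_{\Pi'}$.

If $B$ is common under $\Pi$, the multiplicities $\kappa_\Pi(b)$ sum to $k$. They therefore account for all the rows under $\Pi'$. ∎

**Proof of Theorem 5.** We use the familiar device of encoding a polynomial by a linear system. The unknowns are the $2J+1$ row vectors $z_0,z_{ij},v_{ij}\in\mathbb R^K$. With $z_{i0}=z_0$, the equations are
$$
z_0(I-\Lambda)=0,\qquad z_{ij}(I-\Lambda)=0,
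$$
$$
z_{i,j-1}M(a_{ij})-z_{ij}+v_{ij}(I-\Lambda)=0,\qquad \sum_iz_{i,J_i}=0 .
$$
The coefficient matrix is $M(A)$ for a matrix $A$ that does not depend on $\theta$. The entries of $A$ have length at most $\ell$.

The first line gives $z_0=c\,\pi$ and $z_{ij}=c_{ij}\pi$ for scalars $c$ and $c_{ij}$. Put $c_{i0}=c$. The row space of $I-\Lambda$ consists of the rows with sum zero. The equation containing $v_{ij}$ is therefore solvable exactly when $c_{ij}=c_{i,j-1}\nu_\theta(a_{ij})$, and its solutions $v_{ij}$ then form a line. The last equation becomes $c\,\varphi(\theta)=0$.

The solution space thus has dimension $J+1$ if $\varphi(\theta)=0$, and dimension $J$ otherwise. Hence
$$
\varphi(\theta)=0\iff\operatorname{rank}M(A)\le r:=(2J+1)K-J-1 .
$$
Since $r\le3JK-2$, the assumed $n$ meets the requirement of Theorem 3. ∎

**Proof of Proposition 2.** Let a string of length $j$ represent the value zero when fewer than $j$ observations occur. Then (1) still holds. The spanning statement in Lemma 1(b) also holds, by the same proof with the Perron root and Perron vectors of $\Lambda$ in place of $1$, $\pi$ and $\mathbf 1$.

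Consider the statistics $\zeta_K(x_1,\ldots,x_{K^2})^2$, where the $x_i$ are words of length at most $3(K-1)$. Their length is at most $6K^2(K-1)$. Under a $K$-state model, the mean of each is the square of a real scalar. Under a regular $K$-state model, multilinearity shows that some mean is positive.

The polynomial $\zeta_K$ vanishes on smaller matrices. To see this, embed them in a corner, where the only scalar matrix is zero. All the means are therefore zero for models with fewer than $K$ states. For a nonregular $K$-state model, each value of $\zeta_K$ is scalar and vanishes on a nontrivial invariant subspace, so these means are zero too.

By countability, one of these statistics has positive population mean exactly when regular $K$-state models have positive probability. This proves part (a) of Theorem 1 in the present setting, and part (b) follows as before. ∎

## Appendix D. Proof of the Lower Bounds

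### D.1 Two tools

Let $g$ be a real polynomial in finitely many variables $\mu_0,\mu_1,\ldots$. Write $G_h(c,z)$ for the polynomial obtained by substituting
$$
\mu_t=\sum_{i=1}^hc_iz_i^t .
$$
Put
$$
\Omega_h=\prod_{i=1}^hc_i\prod_{i<j}(z_i-z_j)^2 .
$$
This is the moment determinant used for finite mixtures by Lindsay (1989). It has total degree $h^2$ and degree $h(h-1)$ in $z$.

**Lemma 4.** *Let $h\ge2$ and $G_{h-1}\equiv0$. Then $\Omega_h$ divides $G_h$. If also $G_h\ge0$ on a neighborhood of some point with $c_h=0$, then $\Omega_h^2$ divides $G_h$.*

**Proof.** Let $\Sigma$ be the set of moment vectors with $h-1$ atoms, so that $g=0$ on $\Sigma$. As $c_i\to0$, the moment vector is within $O(|c_i|)$ of $\Sigma$. Hence $c_i$ divides $G_h$.

Next let $z_j=z_i+\varepsilon$, with the other variables fixed and $c_i+c_j\ne0$. Replace these two atoms by one of mass $c_i+c_j$ at their weighted mean. This changes each moment by $O(\varepsilon^2)$ and gives a point of $\Sigma$, so $G_h=O(\varepsilon^2)$. The coefficients of $\varepsilon^0$ and $\varepsilon^1$ thus vanish whenever $c_i+c_j\ne0$, and hence identically. So $(z_i-z_j)^2$ divides $G_h$. The factors found are pairwise coprime, which proves the first claim.

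Under the additional hypothesis, $\partial G_h/\partial c_h$ vanishes on an open subset of the hyperplane $c_h=0$, and hence on all of it. On that hyperplane it equals
$$
\sum_t\frac{\partial g}{\partial\mu_t}(\mu)\,z_h^t,
$$
where $\mu\in\Sigma$ does not depend on $z_h$. Therefore $\nabla g=0$ on $\Sigma$. By Taylor's theorem, the two estimates above improve to $G_h=O(c_i^2)$ and $G_h=O(\varepsilon^4)$. This proves the second claim. ∎

**Lemma 5.** *Let $\mathcal A,\mathcal A'$ be nonempty sets of laws on $\{0,1\}^n$, with $\mathcal A'$ contained in the closure of $\mathcal A$. If their convex hulls are disjoint, some affine function is zero on $\mathcal A'$, nonnegative on $\mathcal A$, and not identically zero on $\mathcal A$.*

**Proof.** Disjoint nonempty convex sets in finite dimension can be properly separated (Rockafellar, 1970, Theorem 11.3). Thus some affine function is nonnegative on $\mathcal A$, nonpositive on $\mathcal A'$, and not identically zero on their union. By continuity it is also nonnegative on $\mathcal A'$, so it vanishes there. ∎

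### D.2 Proof of Theorem 2(a)

For $k$ states, take a positive probability vector $c$ and distinct numbers $z_1,\ldots,z_k\in(0,1)$. Let state $i$ emit the event $1$ with probability $z_i$, and set
$$
p=c,\qquad \Lambda=\tfrac12(I+\mathbf 1c).
$$
At each step the state is redrawn from $c$ with probability $1/2$, as in Gruber, Rosen-Zvi and Weiss (2007). The model is stationary, and $\Lambda$ is positive and nonsingular. It is regular by Lemma 1(c).

Given the redraw times, the segments between them are independent. A specified segment of length $t$ with $j$ ones has probability $\sum_ic_iz_i^j(1-z_i)^{t-j}$. This is a linear combination of $\mu_0,\ldots,\mu_t$. Give $\mu_t$ the weight $t$. Every probability of an $n$-event string is then a polynomial in the moments of weighted degree at most $n$, and this polynomial does not depend on $k$.

Let $\mathcal A$ and $\mathcal A'$ be the sets of $n$-event laws for $k=K$ and $k=K-1$. Letting $c_K\to0$ shows that $\mathcal A'$ lies in the closure of $\mathcal A$.

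Suppose that their convex hulls are disjoint. Lemma 5 gives a polynomial $g$ of weighted degree at most $n$ that vanishes for $k=K-1$ but not identically for $k=K$. Multiply its terms by powers of $\mu_0$ to make it homogeneous in the ordinary sense. This changes neither its weighted degree nor its values at $\mu_0=1$.

Then $G_{K-1}$ vanishes on an open set, so $G_{K-1}\equiv0$, while $G_K\not\equiv0$. By Lemma 4, $G_K$ has degree at least $K(K-1)$ in $z$. That degree is at most $n<K(K-1)$, a contradiction. The convex hulls therefore meet, and a common point gives the two populations. ∎

### D.3 A reset model

Let there be $h+1$ states, with $h\ge1$. State 1 always emits the event $1$, which we call a reset. The other states always emit $0$. Write
$$
\Lambda=\begin{pmatrix}1-\alpha\mathbf 1&\alpha\\ \mathbf 1-Q\mathbf 1&Q\end{pmatrix},
$$
where $Q$ is $h\times h$, and require all entries of $\Lambda$ to be positive. We record three facts.

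*(F1) Regular models with nonsingular $\Lambda$ are dense in this family.* Both properties are Zariski-open conditions on matrices with unit row sums. The cyclic permutation satisfies them, because it generates all matrix units together with $E_{11}$.

*(F2) The events after a reset form a renewal process.* The probability of no reset in the next $t\ge1$ events is $S_t=\alpha Q^{t-1}\mathbf 1$, and we put $S_0=1$. The probability of a string of $N$ events after a reset is a product of factors $S_{t-1}-S_t$, one for each completed gap, and one final factor $S_t$. Giving $S_t$ the weight $t$, this is a polynomial of weighted degree at most $N$ that does not depend on $h$.

*(F3) The family realizes $S_t=\sum_{i=1}^hc_iz_i^{t-1}$, $t\ge1$, for all $(c,z)$ in a nonempty open set. For $h\ge2$, this set contains a point with $c_h=0$.*

To prove (F3), start from a diagonal matrix with distinct entries in $(0,1)$ and add a small positive matrix. The result $Q_0$ is positive, has row sums below one, and has distinct real eigenvalues. Its eigenvector matrix is close to the identity, so we can scale its columns to obtain
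$$
Q_0=U\operatorname{diag}(z^0)U^{-1},\qquad U\mathbf 1=\mathbf 1 .
$$
List the Perron root first, and let $\alpha_0$ be a small positive left Perron vector. Then $c^0=\alpha_0U$ is zero except in its first coordinate.

For $(c,z)$ near $(c^0,z^0)$, take $Q=U\operatorname{diag}(z)U^{-1}$ and $\alpha=cU^{-1}$. These give a positive $\Lambda$ with the required $S_t$, which proves (F3).

We now identify $S_t$ with $\mu_{t-1}$. A polynomial of weighted degree at most $N$ in the $S_t$ then gives a polynomial $G_h$ of total degree at most $N$.

### D.4 Proof of Theorem 2(b)

Start the reset model in state 1, so that the first event is a reset, and put $h=K-1\ge2$. Let $\mathcal A$ and $\mathcal A'$ be the sets of $n$-event laws of the regular nonsingular models with $h+1$ and $h$ states. Letting all probabilities of entering the last state tend to zero, and using (F1), shows that $\mathcal A'$ lies in the closure of $\mathcal A$.

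Suppose that the convex hulls are disjoint. Lemma 5 and (F2) give a polynomial $g$ of weighted degree at most $n-1$. By (F1) and continuity, it vanishes on the whole smaller family and is nonnegative on the whole larger one.

By (F3), $G_{h-1}\equiv0$, and $G_h\ge0$ near a point with $c_h=0$. Lemma 4 shows that $\Omega_h^2$ divides $G_h$. But $\deg G_h\le n-1<2h^2$, so $G_h\equiv0$.

Every $Q$ near $Q_0$ has distinct real eigenvalues, so its tails $S_t$ have the form in (F3), for any $\alpha$. Thus $g$, as a polynomial in $(\alpha,Q)$, vanishes on an open set and hence identically. This contradicts Lemma 5. The convex hulls therefore meet. In the two resulting populations, only $\Lambda$ varies. ∎

### D.5 Proof of Theorem 2(c)

Take $h=K-1$, and let state 1 emit a reset with probability $\eta\in(0,1]$. Let the initial distribution be the first row of $\Lambda$. A reset still reveals state 1, so the events form a renewal process. Its $n$-event law is the polynomial of (F2), with $N=n$, evaluated at tails $S_t(\eta,\Lambda)$ that are continuous in $\eta$. The span of the matrices $M(f)$ does not depend on $\eta$, so neither does regularity.

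Let $v(\eta,\Lambda)\in\mathbb R^E$ list the nonconstant monomials in $S_1,\ldots,S_n$ of weighted degree at most $n$. We claim that the points $v(1,\Lambda)$, over regular models with positive nonsingular $\Lambda$, lie in no affine hyperplane.

Otherwise, (F1) and (F3) give a nonzero polynomial $g$ of weighted degree at most $n$ with $G_{K-1}\equiv0$. With $n$ distinct atoms we can produce any vector $(\mu_0,\ldots,\mu_{n-1})$, so $G_H\not\equiv0$ for large $H$. The least such $H$ is at least $K$. Lemma 4 then gives $n\ge H^2\ge K^2$, contrary to assumption. This proves the claim.

Choose $\Lambda_0,\ldots,\Lambda_E$ such that the points $v(1,\Lambda_i)$ are affinely independent. Their barycenter lies in the interior of their simplex. For every $\eta$ close enough to $1$, that same point lies in the simplex with vertices $v(\eta,\Lambda_i)$.

Its barycentric coordinates define a population with common reset probability $\eta$. All these populations have the same mean of $v$, and hence the same law of $n$ events. Different values of $\eta$ give different topic matrices. ∎

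## Appendix E. Proof of Theorem 6

**Part (a).** The statistic in the proof of Theorem 1 defines a linear functional that vanishes on $L_{K-1}$ and is positive at $P=P_\Pi^{(n)}$. Hence $\delta>0$. Also $P\in L_K$.

We have $\mathbb E\|\hat P-P\|\le m^{-1/2}$, and changing one examinee changes this norm by at most $\sqrt2/m$. By the bounded differences inequality,
$$
\|\hat P-P\|\le\varepsilon:=(1+x)/\sqrt m
$$
with probability at least $1-e^{-x^2}$. On this event $\hat K\le K$. If also $\delta>2\varepsilon$, then $\operatorname{dist}(\hat P,L_{K-1})>\varepsilon$, so $\hat K=K$.

**Part (b).** Put $\beta_B(f)=\prod_{l=1}^K(b_lf)$, a homogeneous polynomial in $f\in\mathbb R^V$. For words $x_i,y_i$ of length at most $i-1$, $1\le i\le K$, let $H_f$ be the $K\times K$ matrix with entries $\nu_\theta(x_ify_j)$. By (2),
$$
H_f=X\operatorname{diag}(Bf)\,\Lambda\,X',
$$
where $X$ has rows $\pi M(x_i)$ and $X'$ has columns $M(y_j)\mathbf 1$. Hence $\det H_f=\beta_B(f)\det H_T$.

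Expand $\det H_f\det H_T$ as a signed sum of products $\prod_{j=1}^{2K}\nu_\theta(a_j)$. In each product $\sum_j|a_j|\le2K^2$. Replace each product by $\psi_{K-1,u}(a_1,\ldots,a_{2K})$, and sum over the finitely many choices of $u$, $(x_i)$ and $(y_i)$. Call the result $\Psi_f$.

The statistic $\Psi_f$ is a homogeneous polynomial of degree $K$ in $f$. Its length is at most
$$
2K^2+(K-1)(9K-6)\le19K(K-1).
$$
By Lemma 2, $\mathbb E_\theta[\Psi_f]=\omega(\theta)\beta_B(f)$. Here $\omega(\theta)=0$ if $d(\theta)<K-1$, and otherwise
$$
\omega(\theta)=q_\theta(1)^{2K+2}\sum_u\nu_\theta(\gamma_u)^2\sum_{(x_i),(y_i)}(\det H_T)^2 .
$$
This is positive by Lemmas 1(b) and 2(c) and the nonsingularity of $\Lambda$. Thus $\int\omega\,d\Pi>0$.

Let $\hat\beta(f)=\overline{\Psi_f}/\overline{\Psi_T}$, where the bars denote sample means. Since $\beta_B(T)=1$, the coefficient vector of $\hat\beta$ converges to that of $\beta_B$. It is asymptotically normal at rate $\sqrt m$, being a smooth function of means of bounded statistics.

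Define $\hat B$ to minimize the Euclidean distance between the coefficient vectors of $\beta_{B'}$ and $\hat\beta$, over all stochastic $K\times V$ matrices $B'$. By unique factorization and the unit row sums, $\beta_B$ determines $B$ up to a permutation of rows. Compactness then gives consistency.

The derivative of $B\mapsto\beta_B$ is injective at the true $B$. Indeed, suppose that rows $\dot b_l$, each with sum zero, satisfy
$$
\sum_l(\dot b_lf)\prod_{j\ne l}(b_jf)\equiv0 .
$$
The linear forms $b_lf$ are pairwise nonproportional, so $b_lf$ divides $\dot b_lf$. Thus $\dot b_l$ is a multiple of $b_l$, and its zero sum forces $\dot b_l=0$.

The true $B$ is an interior point, and at $\hat\beta=\beta_B$ the squared distance has a positive definite Hessian there. By the implicit function theorem, the relabeled $\hat B$ is, with probability tending to one, a fixed smooth function of the sample means. The delta method gives the normal limit. The sample covariance of the statistics and the derivative at the sample means give a consistent estimate of its covariance. ∎
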